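\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\BN}{\mathcal{BN}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\title{Sharp Statistical Query Lower Bounds for\\ Robust Learning of Fixed-Structure Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately an efficient algorithm can learn a binary Bayesian network with a known graph when an $\eps$-fraction of the data is corrupted. Known guarantees deteriorate with the minimum probability $\alpha$ of a parental configuration and with the balancedness $c$ of the conditional probabilities, although error $O(\eps)$ is possible in unbounded time. We determine this dependence for statistical query (SQ) algorithms of polynomial complexity. Let $L=\ln(1/\eps)$. For small $\eps$, all $0\le c\le1/4$ and all $\alpha\ge L^{-O(1)}$, the optimal total variation error is
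\[
\Theta\left(\eps\cdot\min\left\{\sqrt{\frac{L}{\alpha c\ln(e/c)}},\ \frac{L}{\ln(1+\sqrt{\alpha L})}\right\}\right),
\]
with constants that depend only on the exponents of the two polynomial bounds. For $\alpha\ge\eps^{o(1)}$ the lower bound holds up to a factor $\alpha^{o(1)}$. In particular, the error of these algorithms must grow exponentially with the fan-in, even for balanced networks with two layers. The upper bound is attained by a polynomial-time filter, which works whenever $\alpha/\eps$ exceeds a universal constant.
\end{abstract}

\section{Introduction}

A Bayesian network~\cite{KF09} describes a high-dimensional distribution by a directed graph and a table of conditional probabilities. When the graph is known and the data are clean, the table can be learned by counting. When a small fraction of the data is adversarial, counting incurs an error that grows with the dimension.

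Cheng, Diakonikolas, Kane and Stewart~\cite{CDKS18} gave the first efficient algorithm for this problem whose error is independent of the dimension. They assume that every parental configuration has probability at least $\alpha$ and that every conditional probability lies in $[c,1-c]$. With an $\eps$-fraction of corruptions, their error is $O(\eps\sqrt{\ln(1/\eps)}/(\alpha c))$. Cheng and Lin~\cite[Theorem 5.1]{CL21} improved it to $O(\eps\sqrt{\ln(1/\eps)/(\alpha c)})$ for $\alpha=\wt\Omega(\eps^{2/3}c^{-1/3})$, and raised the problem of removing $\alpha$ and $c$ from the bound.

The two parameters matter even in the most favorable regime. In a network of fan-in $f$, the value of $\alpha$ can be as small as $c^f$, so both guarantees are exponential in $f$. Neither parameter is needed by an estimator with unlimited running time. This leads to the following question.

\begin{question}[The Price of Rare Configurations]\label{q}
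As a function of $\eps$, $\alpha$ and $c$, what is the smallest error with which a fixed-structure Bayesian network can be learned robustly and efficiently?
\end{question}

\subsection{Formal Setting and Our Results}

We study Question~\ref{q} for statistical query algorithms. Our upper bound also holds in the sample model of~\cite{CDKS18}.

\begin{definition}[Corruptions]
A distribution $D$ is an \emph{$\eps$-corruption} of $P$ if $\dtv(D,P)\le\eps$. A set of $N$ samples is \emph{$\eps$-corrupted} if an adversary obtains it by examining $N$ independent draws from $P$ and changing at most $\eps N$ of them.
\end{definition}

The sample adversary can simulate any $(\eps/2)$-corruption, except with probability $e^{-\Omega(\eps N)}$.

\paragraph{Bayesian Networks.}
Let $G$ be a directed acyclic graph on $[d]$. For a node $i$ and an assignment $a$ to its parents, write $k=(i,a)$, and let the \emph{parental configuration} $\Pi_k$ be the event that the parents take the values $a$. Let $m$ be the number of such pairs. A Bayesian network $P$ on $G$ generates $X\in\{0,1\}^d$ in topological order, setting $X_i=1$ with probability $p_k$ when $\Pi_k$ occurs. Put $\pi_k=\Pr_P[\Pi_k]$. We write $\BN(G,\alpha,c)$ for the set of networks with $\pi_k\ge\alpha$ and $c\le p_k\le1-c$ for all $k$. Networks with the second property are called \emph{$c$-balanced}. We allow $c=0$.

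\begin{definition}[SQ Learners~\cite{Kea98,FGR13}]
A query of tolerance $\tau$ to $D$ is a function $\phi:\{0,1\}^d\to[-1,1]$. It is answered by an arbitrary number within $\tau$ of $\E_D[\phi]$. An \emph{SQ learner of exponent $\kappa$} receives $G,\eps,\alpha,c$ and makes at most $\Lambda m^\kappa$ adaptive queries of tolerance $1/(\Lambda m^\kappa)$, where $\Lambda$ is any function of $\eps,\alpha,c$. It has \emph{error} $\delta$ if, for every $G$, every $P\in\BN(G,\alpha,c)$ and every $\eps$-corruption $D$ of $P$, it outputs with probability at least $2/3$ a distribution $Q$ with $\dtv(P,Q)\le\delta$.
\end{definition}

The learner may compute without limit between queries, and $Q$ need not be a Bayesian network.

\paragraph{Our Results.}
Throughout the paper $L=\ln(1/\eps)$ and
\[
\Gamma=\min\{\Gamma_1,\Gamma_2\},\qquad
\Gamma_1=\sqrt{\frac{L}{\alpha c\ln(e/c)}},\qquad
\Gamma_2=\frac{L}{\ln(1+\sqrt{\alpha L})},
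\]
with $\Gamma_1=\infty$ when $c=0$. Since $c\ln(e/c)\le1$ and $y/(1+y)\le\ln(1+y)\le y$, we have
\begin{equation}\label{eq:gamma}
\sqrt{L/\alpha}\ \le\ \Gamma\ \le\ (1+\sqrt{\alpha L})\sqrt{L/\alpha}.
\end{equation}
Our main result is the following lower bound.

\begin{theorem}[Main]\label{thm:lb}
There is a universal constant $C$ with the following property. Let $\kappa,t\ge1$ be integers, let $0<\alpha\le1$ and $0\le c\le1/4$, and suppose that
\begin{equation}\label{eq:cond}
\alpha^{-1/t}\ln(e/\alpha)+\kappa t\le L/1000.
\end{equation}
Then every SQ learner of exponent $\kappa$ has error at least $\eps\Gamma/(C\kappa)^{2t+2}$. This holds even for graphs in which every node is a root or a leaf.
\end{theorem}

We match it with an algorithm.

\begin{theorem}\label{thm:ub}
There is a universal constant $C_0$ such that, for all $C_0\eps\le\alpha\le1$ and $0\le c\le1/2$, some SQ learner of exponent $5$ has error $O(\eps\Gamma)$. It runs in time $\mathrm{poly}(m,1/\eps)$ and outputs a Bayesian network on $G$. It achieves the same error, with probability $9/10$, from $O(md^4/\eps^2)$ $\eps$-corrupted samples.
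\end{theorem}

\begin{corollary}[Optimal Error]\label{cor:rate}
Fix integers $\kappa\ge5$ and $A\ge1$, and let $0\le c\le1/4$.
\begin{enumerate}
\item[(i)] For $\eps\le\eps_0(\kappa,A)$ and $\alpha\ge L^{-A}$, the optimal error of SQ learners of exponent $\kappa$ is $\Theta(\eps\Gamma)$. The constants depend only on $\kappa$ and $A$.
\item[(ii)] If $\eps\to0$ and $\alpha\ge\eps^{o(1)}$, the optimal error lies between $\Omega(\alpha^{o(1)}\eps\Gamma)$ and $O(\eps\Gamma)$.
\end{enumerate}
\end{corollary}

The rate in part (i) has three regimes.
\begin{center}
\begin{tabular}{ll}
\toprule
Regime & Optimal error, up to constants\\
\midrule
$\alpha L\le2$ & $\eps\sqrt{L/\alpha}$\\
$2\le\alpha L\le c^{-1}\ln(1/c)$ & $\eps L/\ln(\alpha L)$\\
$\alpha L\ge c^{-1}\ln(1/c)$ & $\eps\sqrt{L/(\alpha c\ln(1/c))}$\\
\bottomrule
\end{tabular}
\end{center}
For fixed $\alpha$ and $c>0$, the last row applies once $\eps$ is small. There, the guarantee of~\cite{CL21} can be improved by a factor of $\sqrt{\ln(1/c)}$, and polynomial SQ learners cannot improve it further. We also obtain the rate for bounded fan-in, the setting emphasized in~\cite{CDKS18}.

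\begin{corollary}[Bounded Fan-In]\label{cor:fanin}
Let $f\ge1$, $0<c\le1/4$, $\kappa\ge5$ and $\eps\le\eps_0(f,c,\kappa)$. On $c$-balanced networks of fan-in at most $f$, the optimal error of SQ learners of exponent $\kappa$ is between $\Omega(\kappa^{-4})$ and $O(1)$ times
\[
\eps\sqrt{\frac{\ln(1/\eps)}{c^{f+1}\ln(e/c)}},
\]
with universal constants. In particular, error $\mathrm{poly}(f)\cdot\eps\sqrt{\ln(1/\eps)}$ for all small $\eps$ requires exponent $2^{\Omega(f)}$, already for $c=1/4$.
\end{corollary}

These losses are computational. For networks $P,Q$ on $G$ with tables in $(0,1)^m$, the set $\{x:P(x)>Q(x)\}$ is a halfspace in $2m$ fixed features. Hence the minimum distance estimator~\cite{DL01} has error $O(\eps)$ with $O(m/\eps^2)$ samples, for all $\alpha$ and $c$.

\paragraph{Related Work.}
The algorithms of~\cite{CDKS18,CL21} descend from the filter of~\cite{DKK16}. They use $\wt O(m/\eps^2)$ samples, and the second runs in nearly linear time. Theorem~\ref{thm:ub} improves their error and their range of parameters, but needs more samples and more time.

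The closest lower bound is due to Diakonikolas, Kane and Sun~\cite{DKS22}, who adapted the Gaussian construction of~\cite{DKS17} to show that efficient SQ algorithms cannot learn binary product distributions to error $o(\eps\sqrt L)$. This corresponds to $\alpha=1$ and constant $c$, and gives no dependence on either parameter. Their bound excludes even $2^{d^{\Omega(1)}}$ queries of inverse-polynomial tolerance, whereas ours concerns polynomially many queries. Like them, we hide a moment-matching distribution on a few coordinates, a technique from~\cite{DFT15}. Rohatgi et al.~\cite{RBH25} prove related hardness results for misspecified autoregressive linear models, whose conditional probabilities are not given by explicit tables.

\subsection{Overview of Techniques}

Start from a product distribution, viewed as a network with two layers. Slightly bias some of the leaves, each under one configuration of its parents. To first order, the density changes by a multiple of the centered sum $S$ of the \emph{active} leaves, those whose configuration occurs. To conceal the change, the adversary subtracts a function $\Psi$ with the same low-degree part as $S$. The ratio of the learner's error to $\eps$ is then about $\|S\|_1/\|\Psi\|_1$.

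We build $\Psi$ in two steps. In a typical sample, about an $\alpha$-fraction of the biased leaves is active. The first step moves the correction to rare samples in which a constant fraction is active. Such samples affect about $1/\alpha$ times as many table entries. Polynomial extrapolation in the bias of the roots shows that low-degree statistics cannot see this move. The second step moves the correction, within those samples, to the tail of the sum of the leaves. The shape of this binomial tail produces the three regimes.

The corrupted density must stay nonnegative, so we may use only events of probability at least $\eps^{\Omega(1)}$. If the leaves had disjoint parents, this would require $1/\alpha\lesssim L$. We reach smaller $\alpha$ by letting the leaves share parents along a $t$-dimensional grid.

Varying the bias of independent bits to obtain a univariate polynomial is a form of the symmetrization used for approximate degree~\cite{NS94}. Imitating a sum of unbiased bits by a function of small $L^1$ norm was studied by Oleszkiewicz~\cite{Ole17}.

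For the upper bound we refine the table in rounds, as in~\cite{CL21}, and filter in each round. The tests that we use are bounded both in variance and coordinatewise. They suffice to control total variation distance, and their deviation at probability $\eps$ is $O(\Gamma)$. We search over them with a semidefinite relaxation, as was done for other non-Euclidean norms in~\cite{SCV18}.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects the analytic tools. Section~\ref{sec:lb} proves the lower bound, and Section~\ref{sec:ub} gives the algorithm. Section~\ref{sec:concl} lists open problems. The proofs of the technical lemmas appear in the appendices.

\section{Technical Preliminaries}\label{sec:prelim}

We first give the moment-matching tools for the lower bound, and then three estimates for the algorithm. The lemmas of this section are proved in Appendix~\ref{app:prelim}.

The following fact is the dual form, by the Hahn--Banach and Riesz representation theorems, of the inequalities of Markov, Bernstein and Chebyshev (see~\cite{BE95}). We write $\|\nu\|$ for the total mass of $|\nu|$.

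\begin{fact}\label{fact:poly}
Let $J\ge1$. In each case below there is a signed measure $\nu$ on the interval $I$ for which the stated identity holds for all polynomials $g$ of degree at most $J$.
\begin{enumerate}
\item[(i)] For $\mu\in I=[0,1]$: $\int g\,d\nu=g'(\mu)$ and $\|\nu\|\le2J^2$.
\item[(ii)] For $I=[\frac{1-\delta}2,\frac{1+\delta}2]$: $\int g\,d\nu=g'(1/2)$ and $\|\nu\|\le2J/\delta$.
\item[(iii)] For $0\le a\le\beta\le1/4$ and $I=[\beta,1]$: $\int g\,d\nu=g(a)$ and $\|\nu\|\le\big(\frac{1+\sqrt\beta}{1-\sqrt\beta}\big)^J\le e^{3J\sqrt\beta}$.
\end{enumerate}
\end{fact}

\begin{definition}
Functions $S$ and $R$ on a product probability space are \emph{$J$-equivalent} if $\E[S\phi]=\E[R\phi]$ for every function $\phi$ of at most $J$ coordinates.
\end{definition}

A binomial sum is $J$-equivalent to a function whose $L^1$ norm can be much smaller.

\begin{lemma}\label{lem:leaves}
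Let $y_1,\dots,y_M$ be independent Bernoulli variables of mean $0<\mu\le1/2$, and let $S=\sum_i(y_i-\mu)$.
\begin{enumerate}
\item[(i)] $S$ is $J$-equivalent to some $R$ with $\|R\|_1\le2J^2\mu$ and $\|R\|_\infty\le2J^2\mu\cdot\mu^{-M}$.
\item[(ii)] Let $\mu=1/2$, $\ell>0$ and $W=J\max\{1,\sqrt{M/\ell}\}$. Then $S$ is $J$-equivalent to some $R$ with $\|R\|_1\le W$ and $\|R\|_\infty\le We^{4\ell+J}$.
\end{enumerate}
\end{lemma}

Now fix $P\in\BN(G,\alpha,c)$. For each $k=(i,a)$, designate one of the two values of $X_i$ as a \emph{success}. Let $\xi_k$ be its indicator, and from now on let $p_k$ denote its conditional probability. For a table $q$, define $Y^q_k=\one[\Pi_k](\xi_k-q_k)$. This is the centered expansion of~\cite{CDKS18}, who show that
\begin{equation}\label{eq:moments}
\E_P[Y^p]=0,\qquad \E_P[Y^p(Y^p)^T]=\Sigma:=\diag(\pi_kp_k(1-p_k)).
\end{equation}
Exactly $d$ configurations occur in each sample, so $\sum_k|Y^q_k|\le d$.

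\begin{definition}
For $\rho\ge1$, let $V(\rho)=\{v\in[-1,1]^m:\sum_k\pi_kp_kv_k^2\le\rho\}$ and $\|u\|_{(\rho)}=\max_{v\in V(\rho)}\sum_k\pi_kv_ku_k$.
\end{definition}

This norm is nondecreasing in $\rho$ and in each $|u_k|$. Also, $V(\lambda\rho)\subseteq\sqrt\lambda\,V(\rho)$ for $\lambda\ge1$. The next lemma shows that the norm controls total variation distance. (For sharp estimates of this distance between product distributions, see~\cite{Smi26}.)

\begin{lemma}\label{lem:tv}
If networks $P,Q$ on $G$ have tables $p,q\in[0,2/3]^m$, then $\dtv(P,Q)\le4\|p-q\|_{(1)}$.
\end{lemma}

The quantity $\Gamma$ enters the upper bound through the following tail estimate. Its two branches correspond to Bennett's inequality and to the inequality of Kearns and Saul~\cite{KS98}.

\begin{lemma}\label{lem:tail}
For $v\in V(1)$ and $u\ge0$, we have $\Pr_P[|v\cdot Y^p|>u\Gamma]\le2e^{-(u-2)L}$.
\end{lemma}

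Finally, we use a consequence of Grothendieck's inequality.

\begin{lemma}\label{lem:groth}
Let $V=\{v\in[-1,1]^m:\sum_ka_kv_k^2\le1\}$, where $a_k\ge0$. Let $M\succeq0$ satisfy $(\sqrt{M_{kk}})_k\in V$. Then $|\langle M,A\rangle|\le4\max_{v\in V}|v^TAv|$ for every symmetric matrix $A$.
\end{lemma}

\section{Statistical Query Lower Bound}\label{sec:lb}

We begin with a \emph{base network}, whose size depends only on the parameters of the theorem. It is specified by integers $t,B\ge1$ and $b\ge0$, and by reals $\gamma,\mu\in(0,1/2]$ and $\eta\in[0,1]$. Put $a=\gamma^b$ and $r=\lceil1/a\rceil$.

\begin{itemize}
\item \emph{Roots.} There are $t$ groups of $r$ \emph{blocks}. A block consists of $b$ independent bits of mean $\gamma$. It is \emph{active} if all its bits are $1$, which has probability $a$.
\item \emph{Leaves.} A tuple $T\in[r]^t$ selects one block from each group, and is \emph{active} if all these blocks are active. Each tuple has $B$ leaves, whose parents are the $bt$ bits of its blocks. These leaves are \emph{active} when $T$ is. An active leaf has mean $\mu+\eta\mu(1-\mu)$, and an inactive leaf has mean $\mu$.
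\end{itemize}

Call this network $P^*$, and let $U^*$ be the product distribution obtained by setting $\eta=0$. In both, every parental configuration has probability at least $\gamma^{bt}$, and every table entry lies in $[\min\{\gamma,\mu\},3/4]$. We regard each block and each leaf as one coordinate. Norms and expectations of functions of these coordinates refer to $U^*$.

\subsection{Main Technical Lemma and Proof of Theorem~\ref{thm:lb}}

\begin{proposition}[Moment Matching]\label{prop:match}
Let $\alpha=\gamma^{bt}$ and $0\le c\le\min\{\gamma,1/4\}$. Assume~\eqref{eq:cond}, and put $J=3\kappa(t+2)$. There are parameters $B$, $\mu\ge c$ and $\eta$, and a function $H$ that is $J$-equivalent to $0$ and has $\|H\|_\infty\le1$, such that the distribution $D^*=(1+H)U^*$ satisfies
\[
\dtv(D^*,P^*)\le\eps,\qquad\text{while}\qquad \dtv(P^*,U^*)\ge\frac{\eps\Gamma}{(C'\kappa)^{2t+2}}.
\]
Here $C'$ is a universal constant.
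\end{proposition}

We prove the proposition in Section~\ref{sec:construct}, after deriving the lower bounds from it.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:lb}}]
First let $\alpha$ and $c$ be as in Proposition~\ref{prop:match}. For a large integer $n$, define a graph $G_n$ as follows. Replace each block by $n$ copies. Replace each leaf by $n^{t+1}$ copies, indexed by $(j_0,\dots,j_t)\in[n]^{t+1}$. For a leaf of the tuple $T$, the parents of this copy are the bits in copy $j_i$ of the $i$th block of $T$, for $i=1,\dots,t$. As $n\to\infty$ we have $m=O(n^{t+1})$, so for large $n$,
\begin{equation}\label{eq:size}
\Lambda m^\kappa\le n^{\kappa(t+2)}=n^{J/3}.
\end{equation}
Let $U$ be the product distribution in which roots have mean $\gamma$ and leaves have mean $\mu$.

Let $\theta$ assign an independent uniform element of $[n]$ to every base coordinate. For each block $e$, select its copy $\theta(e)$. For each leaf $e$, select the copy that has $j_0=\theta(e)$ and whose parents are selected blocks. Let $P_\theta$ and $D_\theta$ follow $P^*$ and $D^*$, respectively, on the selected coordinates, and follow $U$ independently on all others. Then $U$ and $P_\theta$ belong to $\BN(G_n,\alpha,c)$, and $D_\theta$ is an $\eps$-corruption of $P_\theta$. Moreover $\dtv(P_\theta,U)=\dtv(P^*,U^*)$.

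Fix a query $\phi$, and let $\phi=\sum_I\phi_I$ be its orthogonal (Efron--Stein) decomposition under $U$. The decomposition of $H$ involves only sets of more than $J$ coordinates, and $\|H\|_2\le1$. By Cauchy--Schwarz,
\[
(\E_{D_\theta}\phi-\E_U\phi)^2\le\sum_{|I|>J}\one[\text{all of $I$ is selected}]\,\|\phi_I\|_2^2.
\]
A set $I$ can be selected only if its elements are copies of distinct base coordinates, and its selection then determines $|I|$ values of $\theta$. Hence
\[
\E_\theta(\E_{D_\theta}\phi-\E_U\phi)^2\le n^{-J-1}.
\]

Consider a learner with error $\delta$. Run it on $U$ with exact answers. Its queries are independent of $\theta$. By Markov's inequality, a union bound and~\eqref{eq:size}, all the answers are also valid for $D_\theta$, except with probability $(\Lambda m^\kappa)^3n^{-J-1}\le1/n$. Now run it on $D_\theta$ with the same random bits, answering $\E_U\phi$ whenever that is valid and $\E_{D_\theta}\phi$ otherwise. With probability at least $1/3-1/n>0$, both runs succeed and have the same output. Therefore
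\begin{equation}\label{eq:lb}
\delta\ge\tfrac12\dtv(P^*,U^*)\ge\tfrac12\,\eps\Gamma/(C'\kappa)^{2t+2}.
\end{equation}

For general $\alpha$, take $\gamma=1/2$ and $b=\lfloor\log_2(1/\alpha)/t\rfloor$. Then $\alpha'=2^{-bt}$ lies in $[\alpha,2^t\alpha]$ and satisfies~\eqref{eq:cond}, and the networks constructed for $\alpha'$ belong to $\BN(G_n,\alpha,c)$. Replacing $\alpha$ by $\alpha'$ decreases $\Gamma$ by a factor of at most $2^{t/2}$, which we absorb into $C$.
\end{proof}

\begin{proof}[{\bf Proof of Corollaries~\ref{cor:rate} and~\ref{cor:fanin}}]
The upper bounds follow from Theorem~\ref{thm:ub}, since a $c$-balanced network of fan-in $f$ has $\pi_k\ge c^f$ for all $k$.

For Corollary~\ref{cor:rate}(i), apply Theorem~\ref{thm:lb} with $t=A+1$. For (ii), put $u=L/(2000\ln(e/\alpha))$, which tends to infinity, and $t=\lceil\ln(e/\alpha)/\ln u\rceil$. Then $\alpha^{-1/t}\le u$ and $t=o(L)$, so~\eqref{eq:cond} eventually holds. The loss $(C\kappa)^{2t+2}$ is at most $(C\kappa)^4(e/\alpha)^{2\ln(C\kappa)/\ln u}$.

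For Corollary~\ref{cor:fanin}, use~\eqref{eq:lb} with $\gamma=c$, $b=f$ and $t=1$. The graph $G_n$ has fan-in $f$. For small $\eps$, condition~\eqref{eq:cond} holds and $\Gamma=\Gamma_1$.
\end{proof}

\subsection{Construction of the Corrupted Distribution}\label{sec:construct}

\paragraph{Setup.}
Put $\ell=L/100$, so that $\eps=e^{-100\ell}$. Since $a=\alpha^{1/t}$ and $1/a\le r\le2/a$, condition~\eqref{eq:cond} gives
\begin{equation}\label{eq:small}
\ell\ge20,\qquad J\le9\kappa t\le\ell,\qquad 2^t\le e^\ell,\qquad \alpha^{-1}\le\alpha^{-r}\le e^\ell.
\end{equation}
Write $z$ for the roots, $y_{T,j}$ for the leaves, and $A_T(z)$ for the indicator that $T$ is active. The likelihood ratio and its linear term are
\[
\frac{P^*}{U^*}=\prod_{T,j}\big(1+\eta A_T(z)(y_{T,j}-\mu)\big),\qquad S=\sum_{T,j}A_T(z)(y_{T,j}-\mu).
\]

\paragraph{Reweighting the Roots.}
The following lemma is the source of the dependence on $\alpha$. Let $K=(4e^{14}\kappa^2)^t$.

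\begin{lemma}\label{lem:roots}
There is a function $h(z)$ with $\|h\|_1\le\alpha K$ and $\|h\|_\infty\le\alpha Ke^\ell$ such that $hS$ is $J$-equivalent to $S$.
\end{lemma}

The function $h$ has $L^1$ norm proportional to $\alpha$, yet multiplying $S$ by it changes no low-degree moment. This is possible because $h$ puts its mass where many tuples are active at once.

\paragraph{Reweighting the Leaves.}
Next we choose $\mu$ and $B$ to obtain the largest gain from Lemma~\ref{lem:leaves}.

\begin{lemma}\label{lem:params}
There are $\mu\in[c,1/2]$, an integer $1\le B\le\ell$ and a real $s\ge1/\ell$ with the following properties.
\begin{enumerate}
\item[(i)] The number $\sigma=\sqrt{B\mu(1-\mu)}$ satisfies $\sigma\ge1/2$ and $\sigma/(\alpha s)\ge2^{-t}\Gamma/400$.
\item[(ii)] For every $M\le r^tB$, the centered sum of $M$ leaves is $J$-equivalent to a function $R_M$ of those leaves with $\|R_M\|_1\le2J^2s$ and $\|R_M\|_\infty\le2J^2se^{5\ell}$.
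\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lb}. We now combine them.

\begin{proof}[{\bf Proof of Proposition~\ref{prop:match}}]
Let $M(z)$ be the number of active leaves. By~\eqref{eq:small}, $M(z)\le r^tB\le2^t\ell/\alpha\le e^{3\ell}$. Define
\[
\Psi(z,y)=h(z)\,R_{M(z)}(\text{the active leaves}).
\]
Conditioning on $z$ shows that $\Psi$ is $J$-equivalent to $hS$, and hence to $S$. With $W=2J^2K\alpha s$, we have $\|\Psi\|_1\le W$ and $\|\Psi\|_\infty\le We^{6\ell}$. Set
\[
\eta=\eps/W,\qquad H=\eta(S-\Psi).
\]
Since $W\ge\alpha/\ell\ge e^{-2\ell}$, we have $\eta\le\eps e^{2\ell}\le1$. Therefore $\|H\|_\infty\le\eps(e^{5\ell}+e^{6\ell})\le1$. As $H$ is $J$-equivalent to $0$, it has mean zero, and $D^*$ is a probability distribution.

Let $\mathcal E=P^*/U^*-1-\eta S$ and $x=\eta^2\mu(1-\mu)$. Given $z$, products of distinct sets of centered leaves are orthogonal. Since $M(z)x\le1$, we get
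\[
\E[\mathcal E^2\mid z]=(1+x)^{M(z)}-1-M(z)x\le(M(z)x)^2.
\]
Thus $\|\mathcal E\|_1\le\eta^2e^{3\ell}\le\eta e^{-95\ell}\le\eps$, and
\[
\dtv(D^*,P^*)=\tfrac12\|\eta\Psi+\mathcal E\|_1\le\eps.
\]

It remains to bound $\dtv(P^*,U^*)$ from below. Each group contains an active block with probability $1-(1-a)^r\ge1/2$, so $M(z)\ge B$ with probability at least $2^{-t}$. For such $z$, the conditional variance $\sigma_z^2$ of $S$ is at least $\sigma^2\ge1/4$. Its conditional fourth moment is at most $3\sigma_z^4+\sigma_z^2\le7\sigma_z^4$. H\"older's inequality gives $\E[|S|\mid z]\ge\sigma_z/\sqrt7$, and so $\|S\|_1\ge2^{-t}\sigma/3\ge e^{-\ell}/6$. In particular $\|\mathcal E\|_1\le\eta\|S\|_1/2$. Consequently,
\[
\dtv(P^*,U^*)\ge\frac{\eta\|S\|_1}4\ge\frac{2^{-t}\eps}{24J^2K}\cdot\frac{\sigma}{\alpha s}\ge\frac{\eps\Gamma}{9600\cdot4^tJ^2K}.
\]
The proposition follows from $J\le9\kappa t$ and the definition of $K$.
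\end{proof}

\section{A Matching Robust Learning Algorithm}\label{sec:ub}

We treat queries and samples together. Call a distribution $\wt P$ \emph{good} if it agrees with $P$ to within $\eps/d^2$ on every halfspace in the $2m$ features $\one[\Pi_{(i,a)}]$ and $\one[\Pi_{(i,a)}]X_i$. The algorithm makes queries of tolerance $\eps/m^2$ to a distribution $D$ with $\dtv(D,\wt P)\le\eps$ for some good $\wt P$. In the SQ model, $\wt P=P$. In the sample model, $D$ and $\wt P$ are the empirical distributions of the corrupted and the clean samples. By the VC inequality~\cite{DL01}, $O(md^4/\eps^2)$ samples make $\wt P$ good with probability $9/10$.

The algorithm first estimates the expectations of the $2m$ features. The estimates are within $3\eps$ of their values under $P$. This gives numbers $\wh\pi_k$ with
\begin{equation}\label{eq:pi}
|\wh\pi_k-\pi_k|\le(3\eps/\alpha)\pi_k\le\pi_k/2,
\end{equation}
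and, for large $C_0$, it gives every conditional probability to within $1/6$. For each $k$ we designate the outcome with the smaller estimate as the success. Then $p\in[0,2/3]^m$.

\subsection{Main Technical Lemma and Proof of Theorem~\ref{thm:ub}}

\begin{proposition}[Refinement]\label{prop:refine}
There is a universal constant $C_1$ with the following property. Let $\Delta\ge C_1\eps\Gamma$ and $\rho=\max\{1,\Delta\}$. Given $\Delta$ and $q\in[0,2/3]^m$ with $\|p-q\|_{(\rho)}\le\Delta$, one can compute $q'\in[0,2/3]^m$ with $\|p-q'\|_{(\rho)}\le\Delta/2$, using polynomial time and $O(d^2m^2)$ queries.
\end{proposition}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:ub}}]
Start with $q=0$ and $\Delta=d$. This is valid because $\sum_k\pi_k=d$. While $\Delta\ge C_1\eps\Gamma$, apply Proposition~\ref{prop:refine} and halve $\Delta$. The hypothesis on $q$ is preserved because the norm is monotone in $\rho$. After $O(\log(d/\eps))$ rounds we have $\|p-q\|_{(1)}\le C_1\eps\Gamma$, and Lemma~\ref{lem:tv} applies. The total number of queries is $O(m^4\log(m/\eps))$.
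\end{proof}

\subsection{Algorithm {\tt Refine-Table}}

\paragraph{Setup and Structural Lemma.}
Fix $q$ and $\Delta$ as in Proposition~\ref{prop:refine}. Write $Y=Y^q$, and define
\begin{gather*}
\wh\Sigma=\diag(\wh\pi_kq_k(1-q_k)),\qquad \lambda=\eps\Gamma^2\rho+\Delta\sqrt{\rho/\alpha}+\Delta^2/\alpha,\\
\mathcal M=\Big\{M\succeq0:\ M_{kk}\le1\text{ for all }k,\ \sum_k\wh\pi_kq_kM_{kk}\le4\rho\Big\}.
\end{gather*}
Note that $\lambda\ge\eps$. For $M\in\mathcal M$, the \emph{score} $\tau_M=Y^TMY$ takes values in $[0,d^2]$. The next lemma, proved in Appendix~\ref{app:ub}, says that we know the average score of the good data, and that no small part of the good data contributes much to it.

\begin{lemma}\label{lem:stable}
We have $vv^T\in\mathcal M$ for all $v\in V(\rho)$. Moreover, for a universal constant $C_2\ge1$ and all $M\in\mathcal M$:
\begin{enumerate}
\item[(i)] $|\E_{\wt P}[\tau_M]-\langle M,\wh\Sigma\rangle|\le C_2\lambda$;
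\item[(ii)] $\E_{\wt P}[g\tau_M]\le C_2\lambda$ for every $g:\{0,1\}^d\to[0,1]$ with $\E_{\wt P}[g]\le2\eps$;
\item[(iii)] $|\E_{\wt P}[v\cdot Y]-\sum_k\wh\pi_kv_k(p_k-q_k)|\le C_2\sqrt{\eps\lambda}$ for all $v\in V(\rho)$.
\end{enumerate}
\end{lemma}

\paragraph{The Algorithm.}
\begin{enumerate}
\item Initialize a weight function $w\equiv1$ on $\{0,1\}^d$.
\item Estimate $A=\E_D[wYY^T]-\wh\Sigma$. By semidefinite programming, either find $M\in\mathcal M$ with $\langle M,A\rangle\ge4C_2\lambda$, or certify that $\langle M,A\rangle\le8C_2\lambda$ for all $M\in\mathcal M$.
\item In the first case, let $\psi=(\tau_M-C_2\lambda/\eps)_+$, replace $w$ by $w(1-\psi/d^2)$, and go to Step 2.
\item In the second case, let $\bar y$ be an estimate of $\E_D[wY]$. Return $q'_k=q_k+\bar y_k/\wh\pi_k$, clipped to $[0,2/3]$.
\end{enumerate}
Query errors change $\langle M,A\rangle$ by at most $\eps$, because $|M_{kl}|\le1$. Hence Step 2 can be carried out by solving the program to additive error $\eps$ and comparing its value with $5C_2\lambda$.

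\begin{proof}[{\bf Proof of Proposition~\ref{prop:refine}}]
Write $D=P_1+E$, where $P_1=\min\{D,\wt P\}$. The measures $E$ and $\wt P-P_1$ have mass at most $\eps$. We show that the filter maintains
\begin{equation}\label{eq:inv}
\int(1-w)\,dP_1\le\int(1-w)\,dE\le\eps.
\end{equation}

\emph{The case of a large score.} Suppose that Step 3 is executed. We have $\Pr_{\wt P}[\psi>0]\le2\eps$, since otherwise a multiple of the indicator of this event would violate Lemma~\ref{lem:stable}(ii). The same part of the lemma then gives $\int w\psi\,dP_1\le\E_{\wt P}[\psi]\le C_2\lambda$. On the other hand, part (i) gives
\[
\int w\tau_M\,dE\ge\E_D[w\tau_M]-\E_{\wt P}[\tau_M]\ge3C_2\lambda,
\]
so $\int w\psi\,dE\ge2C_2\lambda$. Thus~\eqref{eq:inv} is preserved. Each execution removes at least $\eps/d^2$ of the mass of $E$, so there are at most $d^2$ executions.

\emph{The case of small scores.} At Step 4, write $wP_1=(1-g)\wt P$ with $0\le g\le1$. By~\eqref{eq:inv}, $\E_{\wt P}[g]\le2\eps$. Let $v\in V(\rho)$, and apply the certificate and parts (i) and (ii) to $M=vv^T$. We obtain
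\[
\int w(v\cdot Y)^2\,dE=\E_D[w\tau_M]-\E_{\wt P}[\tau_M]+\E_{\wt P}[g\tau_M]\le10C_2\lambda.
\]
By Cauchy--Schwarz, both $\int w\,(v\cdot Y)\,dE$ and $\E_{\wt P}[g\,(v\cdot Y)]$ are $O(\sqrt{\eps\lambda})$ in absolute value. The query error in $v\cdot\bar y$ is at most $\eps\le\sqrt{\eps\lambda}$. Together with part (iii), this gives
\[
\Big|\sum_kv_k\big(\bar y_k-\wh\pi_k(p_k-q_k)\big)\Big|=O(\sqrt{\eps\lambda})\qquad\text{for all }v\in V(\rho).
\]
By~\eqref{eq:pi}, the vector $(v_k\pi_k/(2\wh\pi_k))_k$ also lies in $V(\rho)$. Substituting it, and noting that clipping cannot increase any $|p_k-q'_k|$, we get $\|p-q'\|_{(\rho)}=O(\sqrt{\eps\lambda})$.

Finally, put $\zeta=\eps\Gamma\sqrt\rho/\Delta$. Since $\alpha^{-1/2}\le\Gamma$,
\[
\eps\lambda/\Delta^2\le\zeta^2+\zeta+\eps/\alpha.
\]
If $\Delta\le1$, then $\zeta\le1/C_1$. If $\Delta>1$, then $\zeta\le\eps\Gamma\le\eps L+\sqrt{\eps L}$ by~\eqref{eq:gamma}. Also $\eps\le\eps/\alpha\le1/C_0$. For large $C_0$ and $C_1$, the error is therefore at most $\Delta/2$.
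\end{proof}

\section{Conclusions and Future Directions}\label{sec:concl}

We determined the optimal error of polynomial SQ learners for fixed-structure Bayesian networks with $c\le1/4$ and $\alpha\ge1/\mathrm{polylog}(1/\eps)$. We determined it up to a factor $\alpha^{o(1)}$ for $\alpha\ge\eps^{o(1)}$. In this range, rare parental configurations impose a computational cost that has no statistical counterpart.

The optimal error remains open when $\alpha$ is polynomially small in $\eps$. Our adversary both removes and adds probability mass, so the lower bound does not apply to Huber's additive model. It would also be useful to attain error $O(\eps\Gamma)$ with $\wt O(m/\eps^2)$ samples, and to derive the same sharp lower bound for all efficient algorithms from a standard hardness assumption.

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:leaves}}]
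If $M=0$, take $R=0$. Otherwise, for $u\in[0,1]$ let
\[
F_u(y)=\prod_i\Big(\frac u\mu\Big)^{y_i}\Big(\frac{1-u}{1-\mu}\Big)^{1-y_i}.
\]
Then $\|F_u\|_1=1$ and $\|F_u\|_\infty\le\mu^{-M}$. If $\phi$ depends on at most $J$ coordinates, then $u\mapsto\E[F_u\phi]$ is a polynomial of degree at most $J$. Its derivative at $\mu$ is $\E[S\phi]/(\mu(1-\mu))$. Part (i) follows by taking $R=\mu(1-\mu)\int F_u\,d\nu(u)$, with $\nu$ from Fact~\ref{fact:poly}(i).

For (ii), put $\delta=\min\{1,\sqrt{\ell/M}\}$ and $R_0=\frac14\int F_u\,d\nu(u)$, with $\nu$ from Fact~\ref{fact:poly}(ii). Then $R_0$ is $J$-equivalent to $S$, and $\|R_0\|_1\le W/2$. On the support of $\nu$ we have $\E[F_u^4]\le(1+6\delta^2+\delta^4)^M\le e^{7\ell}$, so $\|R_0\|_4\le(W/2)e^{2\ell}$. Let
\[
R_1=R_0\cdot\one\big[|R_0|>(W/2)e^{4\ell+J}\big].
\]
Then $\|R_1\|_2\le\|R_0\|_4^2/((W/2)e^{4\ell+J})\le(W/2)e^{-J}$.

Every polynomial $\phi$ of degree at most $J$ on the uniform cube satisfies $\|\phi\|_2\le e^J\|\phi\|_1$~\cite[Theorem 9.22]{OD14}. Hence $|\E[R_1\phi]|\le(W/2)\|\phi\|_1$ for all such $\phi$. By the Hahn--Banach theorem, $R_1$ is $J$-equivalent to a function $R_2$ with $\|R_2\|_\infty\le W/2$. The function $R=R_0-R_1+R_2$ has the required properties.
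\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:tv}}]
Let $u=q-p$ and $\Delta=\|u\|_{(1)}$. We may assume $0<\Delta\le1/4$. Let $I=\{k:|u_k|>2\Delta p_k\}$. Put $v_k=\mathrm{sign}(u_k)$ for $k\in I$ and $v_k=u_k/(2\Delta p_k)$ otherwise, with the convention $0/0=0$. Then $|v_k|\le1$ and $v_ku_k\ge2\Delta p_kv_k^2$.

If $\sigma^2=\sum_k\pi_kp_kv_k^2$ exceeded $1$, the test $v/\sigma\in V(1)$ would give $\Delta\ge2\Delta\sigma$, which is impossible. So $v\in V(1)$, and
\[
\sum_{k\in I}\pi_k|u_k|\le\Delta,\qquad\sum_{k\notin I}\pi_ku_k^2/p_k\le2\Delta^2.
\]
Let $P'$ use the table $p$ on $I$ and the table $q$ elsewhere. For $k\notin I$ we have $q_k(1-q_k)\ge p_k/6$. By the chain rule and the bound of relative entropy by the $\chi^2$-divergence,
\[
\mathrm{KL}(P\|P')\le\sum_{k\notin I}\frac{\pi_ku_k^2}{q_k(1-q_k)}\le12\Delta^2.
\]
Pinsker's inequality gives $\dtv(P,P')\le\sqrt6\,\Delta$.

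On the support of $P$ we have $Q/P=(P'/P)\prod_{k\in I}\varrho_k$. Here $\varrho_k$ is the ratio of the conditional probabilities of the observed outcome if $\Pi_k$ occurs, and is $1$ otherwise. Note that $\E_P(1-\varrho_k)_+=\pi_k|u_k|$. Since $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$,
\[
\dtv(P,Q)=\E_P(1-Q/P)_+\le\dtv(P,P')+\sum_{k\in I}\pi_k|u_k|\le4\Delta.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:tail}}]
Let $\chi_p(x)=\ln\E e^{x(\xi-p)}\ge0$, where $\xi$ is Bernoulli of mean $p$. Conditioning on the nodes in topological order gives, for $\vartheta\ge0$,
\[
\ln\E_Pe^{\vartheta v\cdot Y^p}\le\sum_k\chi_{p_k}(\vartheta v_k).
\]
We also have $\sum_kp_kv_k^2\le1/\alpha$. We show that the right side of the display is at most $2L$ for both $\vartheta=L/\Gamma_2$ and $\vartheta=L/\Gamma_1$. Markov's inequality, applied to $v$ and $-v$, then proves the lemma.

First, $\chi_p(x)\le p(e^x-1-x)$. Since $|v_k|\le1$, the sum is at most $(e^\vartheta-1-\vartheta)/\alpha$. For $\vartheta=L/\Gamma_2=\ln(1+\sqrt{\alpha L})$, this is at most $L/2$.

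Next let $c>0$. For $p>0$, put $l=\ln(e/p)$. If $|x|\le l/2$, then
\[
\chi_p(x)\le\tfrac12px^2e^{l/2}=\tfrac12x^2e^{1-l/2}\le x^2/l.
\]
Otherwise $\chi_p(x)\le|x|\le2x^2/l$. The function $p\ln(e/p)$ increases on $(0,1]$, so $\chi_p(x)\le2x^2p/(c\ln(e/c))$ for $p\ge c$. The sum is therefore at most $2\vartheta^2/(\alpha c\ln(e/c))$, which equals $2L$ for $\vartheta=L/\Gamma_1$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:groth}}]
Write $M_{kl}=s_ks_l\langle x_k,x_l\rangle$, where $s\in V$ and the $x_k$ are unit vectors. Grothendieck's inequality (see~\cite{AN06}) states that
\[
\Big|\sum_{k,l}B_{kl}\langle x_k,x_l\rangle\Big|\le2\max_{e,e'\in\{\pm1\}^m}e^TBe'
\]
for every real matrix $B$. Take $B_{kl}=s_ks_lA_{kl}$. Since $V$ is invariant under sign changes, $|\langle M,A\rangle|\le2u^TAu'$ for some $u,u'\in V$. Finally, $u^TAu'=v_+^TAv_+-v_-^TAv_-$, where $v_\pm=(u\pm u')/2\in V$.
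\end{proof}

\section{Omitted Proofs from Section~\ref{sec:lb}}\label{app:lb}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:roots}}]
Put $\beta=1/(4\kappa^2)$, so that $\alpha K=e^{14t}(a/\beta)^t$. If $a\ge\beta$, take $h\equiv1$.

Suppose that $a<\beta$. For $u\in(0,1]$, let $F_u(z)$ be the product, over all $tr$ blocks, of $u/a$ for an active block and $(1-u)/(1-a)$ for an inactive block. This is the density of a product measure under which each block is active with probability $u$. It satisfies $\|F_u\|_\infty\le a^{-tr}=\alpha^{-r}\le e^\ell$. Take $\nu$ from Fact~\ref{fact:poly}(iii), so that $\|\nu\|\le e^{3J/(2\kappa)}\le e^{14t}$, and define
\[
h(z)=\int_{[\beta,1]}(a/u)^tF_u(z)\,d\nu(u).
\]
Both norm bounds follow from $u\ge\beta$.

Let $\phi$ depend on at most $J$ coordinates, and fix a leaf $(T,j)$. The function $\phi'(z)=\E[(y_{T,j}-\mu)\phi\mid z]$ depends on at most $J$ blocks. Consider
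\[
g(u)=(a/u)^t\,\E[F_uA_T\phi']=a^t\,\E_{F_uU^*}[\phi'\mid T\text{ is active}].
\]
The conditioning fixes the blocks of $T$. The other blocks remain independent, and the law of each is an affine function of $u$. So $g$ is a polynomial of degree at most $J$, and
\[
\E[hA_T\phi']=\int g\,d\nu=g(a)=\E[A_T\phi'].
\]
Summing over the leaves gives $\E[hS\phi]=\E[S\phi]$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:params}}]
Let $\omega=\ell/r^t$. Then $2^{-t}\alpha\ell\le\omega\le\alpha\ell$.

\emph{Case 1: $\omega\ge e$.} Set
\[
\mu=\max\{c,(\ln\omega)/\omega\},\qquad B=\lfloor\omega/\ln(1/\mu)\rfloor,\qquad s=\mu.
\]
We have $1/\omega\le\mu\le1/e$, so $s\ge1/\ell$ and $B\le\ell$. Also $\omega/\ln(1/\mu)\ge\omega/\ln\omega\ge1/\mu$. Hence
\[
B\ge\frac{\omega}{2\ln(1/\mu)}\ge\frac1{2\mu},\qquad\sigma\ge\frac12,\qquad\frac{\sigma}{\alpha s}\ge\frac1{2\alpha}\sqrt{\frac{\omega}{\mu\ln(1/\mu)}}.
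\]
If $\mu=c$, the last expression is at least $2^{-t/2}\Gamma_1/20$. If $\mu=(\ln\omega)/\omega$, it is at least $\omega/(2\alpha\ln\omega)$. Since $\ln\omega\le2\ln(1+\sqrt{\alpha L})$, this is at least $2^{-t}\Gamma_2/400$. This proves (i). For $M\le r^tB$ we have $\mu^{-M}\le e^\ell$, so (ii) follows from Lemma~\ref{lem:leaves}(i).

\emph{Case 2: $\omega<e$.} Set $\mu=1/2$, $B=1$ and $s=\omega^{-1/2}\ge1/\ell$. Then $\sigma=1/2$, and
\[
\frac{\sigma}{\alpha s}=\frac{\sqrt\omega}{2\alpha}\ge\frac{2^{-t/2}}{20}\sqrt{L/\alpha}.
\]
Here $\alpha L\le100e\cdot2^t$, so~\eqref{eq:gamma} gives $\Gamma\le18\cdot2^{t/2}\sqrt{L/\alpha}$. This proves (i). For $M\le r^t=\ell/\omega$ we have $\max\{1,\sqrt{M/\ell}\}\le2s$. Since $J\le\ell$, part (ii) follows from Lemma~\ref{lem:leaves}(ii).
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:ub}}\label{app:ub}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:stable}}]
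Let $\wh V=\{v\in[-1,1]^m:\sum_k\wh\pi_kq_kv_k^2\le4\rho\}$. We first show that
\begin{equation}\label{eq:sets}
V(\rho)\subseteq\wh V\subseteq4V(\rho).
\end{equation}
If $v\in V(\rho)$, then $(v_k^2)_k\in V(\rho)$, so $\sum_k\pi_kq_kv_k^2\le\rho+\Delta\le2\rho$. By~\eqref{eq:pi}, $v\in\wh V$, and hence $vv^T\in\mathcal M$. Conversely, let $v\in\wh V$ and write $\sum_k\pi_kp_kv_k^2=x^2\rho$. If $x>1$, then $(v_k^2/x)_k\in V(\rho)$, and so $x^2\rho\le8\rho+x\Delta\le(8+x)\rho$. Thus $x\le4$, which proves~\eqref{eq:sets}.

Fix $v\in\wh V$. By~\eqref{eq:sets},
\begin{equation}\label{eq:l1}
v\in4\sqrt\rho\,V(1),\qquad\sum_k\pi_k|v_k||p_k-q_k|\le4\Delta.
\end{equation}
Write $v\cdot Y=Z+Z'$, where $Z=v\cdot Y^p$ and $Z'=\sum_kv_k\one[\Pi_k](p_k-q_k)$.

\emph{The term $Z$.} We have $|Z|\le d$, and the events $\{Z>u\}$ and $\{Z<-u\}$ are halfspaces in the features. Put $u_0=16\sqrt\rho\,\Gamma$. Integrating tail probabilities shows that the expectations of $Z$, $Z^2$ and $(Z^2-u_0^2)_+$ under $\wt P$ are within $2\eps$ of those under $P$. By~\eqref{eq:moments},
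\begin{equation}\label{eq:Z}
|\E_{\wt P}Z|\le2\eps,\qquad|\E_{\wt P}Z^2-v^T\Sigma v|\le2\eps,\qquad v^T\Sigma v\le16\rho.
\end{equation}
By Lemma~\ref{lem:tail} and~\eqref{eq:l1},
\[
\E_P(Z^2-u_0^2)_+\le16\rho\Gamma^2\int_4^\infty4ue^{-(u-2)L}\,du=O(\eps\Gamma^2\rho).
\]
Hence, for $g$ as in (ii), $\E_{\wt P}[gZ^2]\le2\eps u_0^2+\E_{\wt P}(Z^2-u_0^2)_+=O(\eps\Gamma^2\rho)$.

\emph{The term $Z'$.} We have $\Pr_{\wt P}[\Pi_k]\le2\pi_k\le2\pi_k^2/\alpha$. The triangle inequality in $L^2(\wt P)$ and~\eqref{eq:l1} give
\[
(\E_{\wt P}Z'^2)^{1/2}\le4\Delta\sqrt{2/\alpha}.
\]

\emph{The diagonal.} By~\eqref{eq:pi} and~\eqref{eq:l1},
\[
|v^T(\wh\Sigma-\Sigma)v|\le\sum_k|\wh\pi_k-\pi_k|q_kv_k^2+\sum_k\pi_k|p_k-q_k|v_k^2\le24\eps\rho/\alpha+4\Delta=O(\lambda),
\]
where we used $1/\alpha\le\Gamma^2$.

Combining these estimates, and bounding $\E_{\wt P}[ZZ']$ by Cauchy--Schwarz, we obtain
\[
|\E_{\wt P}(v\cdot Y)^2-v^T\wh\Sigma v|=O(\lambda),\qquad\E_{\wt P}[g(v\cdot Y)^2]=O(\lambda)\qquad\text{for all }v\in\wh V.
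\]
Lemma~\ref{lem:groth}, applied to $\E_{\wt P}[YY^T]-\wh\Sigma$ and to $\E_{\wt P}[gYY^T]$, gives (i) and (ii).

For (iii), note that $|\Pr_{\wt P}[\Pi_k]-\wh\pi_k|\le4\eps\le(4\eps/\alpha)\pi_k$. By~\eqref{eq:l1} and~\eqref{eq:Z}, the left side of (iii) is at most $2\eps+16\eps\Delta/\alpha$. This is $O(\sqrt{\eps\lambda})$, because $\lambda\ge\eps$, $\lambda\ge\Delta^2/\alpha$ and $\eps\le\alpha$.
\end{proof}

\end{document}
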